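\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{re}[theorem]{Remark}
\newtheorem{no}[theorem]{Notation}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\smallskip\noindent{\tt Step #1}.\ }

\begin{document}
\title{The price of universality for Gelfand and Kolmogorov numbers of weighted Sobolev embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask whether the orders $n^{-\varkappa}$ of the Gelfand and Kolmogorov numbers of embeddings of Besov and Triebel--Lizorkin spaces with polynomial weights can be attained by measurements or subspaces that do not depend on the parameters. We work in the non-limiting Banach range of Zhang and Fang. Outside the case of small smoothness, one sequence of Schwartz functions attains all these orders. For small smoothness, $n$ has to be replaced by $n/(\log n)^{1/2+1/r}$. In the Kolmogorov problem $r=p_2$ if the weight governs the order, and $r=\max(q_2,2)$ if the smoothness does. This rate is attained except possibly for one endpoint family of $F$-spaces. On a class of segments that covers the small smoothness range, no sequence of subspaces improves it on a set of positive measure. On these segments, with the same exception, we also describe up to constants all errors that one subspace can achieve simultaneously.

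\section{Introduction}

The widths of Sobolev embeddings on bounded domains are classical; see Kashin \cite{Ka77,Ka81}, Gluskin \cite{Gl83} and the overview \cite{Vy08}. On $\R^d$ compactness is produced by a weight. For polynomial weights, the approximation numbers were found by Skrzypczak \cite{Sk05,SV09}, and the Gelfand and Kolmogorov numbers by Zhang and Fang \cite{ZF}, with a quasi-Banach extension in \cite{ZFH}. The orders in \cite{ZF} are pure powers $n^{-\varkappa}$. They do not involve the fine indices $q_1,q_2$. The weight exponent $\alpha$ and the differential dimension $\delta$, assumed to be different, enter only through $\min(\alpha,\delta)$.

Each of these estimates is sharp, but the optimal subspaces are constructed for one embedding at a time. In the applications that motivate \cite{ZF}, such as compressed sensing \cite{Do}, measurements or trial functions are usually fixed before the relevant parameters are known. So it is natural to ask whether one sequence of subspaces attains all the orders at once and, if not, what the least loss is.

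Questions of this kind go back to Temlyakov \cite{Te88}, who showed that universality over anisotropic classes costs a logarithmic factor in the dimension; see \cite{AG26} for a recent version in sampling recovery. That loss comes from the unknown anisotropy and disappears for $d=1$. Lepski's price of adaptation \cite{Le90} is a statistical analogue. For the isotropic embeddings considered here we know of no earlier lower bound beyond the individual widths.

We show that there is no loss outside the range of small smoothness, that is, outside parts (iv) and (vi) of the two theorems of \cite{ZF}. Inside that range the best universal order is
\begin{equation}\label{rate}
\Big(\frac{(\log n)^{1/2+1/r}}{n}\Big)^{\varkappa},\qquad
r=\begin{cases}p_2&\text{if }\alpha<\delta,\\ \max(q_2,2)&\text{if }\delta<\alpha,\end{cases}
\end{equation}
for Kolmogorov numbers, with dual indices for Gelfand numbers. The upper bound holds for all parameters in this range, except that an arbitrarily small power of $\log n$ is lost for one endpoint family of $F$-spaces. The lower bound holds for arbitrary subspaces and infinitely many $n$, at almost every point of suitable segments in the parameter space. Thus universality breaks the symmetry between $\alpha$ and $\delta$ and detects the fine index. The lower bound comes from an inequality which, apart from the same endpoint family, describes the entire trade-off between different integrability exponents.

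As in \cite{Mai75,Sk05,ZF}, we pass to sequence spaces and cut them into blocks. The usual treatment of each block separately gives \eqref{rate} with $r=2$. To do better we multiply a subspace supplied by the theorem of Pajor and Tomczak-Jaegermann \cite{PT86} by Gaussian functions of the level. For the lower bound we evaluate the trace of an orthogonal projection in one Hilbert norm for all levels. Arguments of this type are due to Gluskin and, for many levels at once, to Malykhin \cite{Ma21,Ma25}; Guo \cite{Gu26} uses them together with Gaussian approximants on groups of levels. Those papers concern a single embedding of critical smoothness. The new point here is that different levels are tested in different norms. The logarithm of the weight in our Hilbert norm is then a concave function of the level, and its curvature singles out groups of $\sqrt{\log n}$ levels.

\begin{no}
We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Constants may depend on the embedding, or on the scale in Definition \ref{scale}, but not on $n$, on the subspace, or on the point of the scale. For $n\ge2$ we put
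\[
L=\log_2n,\qquad h=\lceil\sqrt L\,\rceil .
\]
The conjugate exponent of $p$ is $p'$, and $\|\cdot\|_p$ is the $\ell_p$-norm.
\end{no}

\begin{definition}
Let $X\hookrightarrow Y$ be Banach spaces of tempered distributions. For a subspace $V\subset\mathcal S'(\R^d)$ put
\[
E^{(d)}(V)=\sup_{\|f\|_X\le1}\ \inf_{g\in V\cap Y}\|f-g\|_Y .
\]
For a space $V$ of linear functionals on $\mathcal S'(\R^d)$ put
\[
E^{(c)}(V)=\sup\{\|f\|_Y:\ \|f\|_X\le1,\ g(f)=0\text{ for all }g\in V\}.
\]
We speak of the \emph{Kolmogorov problem} and the \emph{Gelfand problem}, and write $E(V)$ for either quantity. A subspace of $\mathcal S(\R^d)$ can be used in both.
\end{definition}

The Kolmogorov number $d_n$ is the infimum of $E^{(d)}(V)$ over $\dim V<n$. The Gelfand number $c_n$ is the corresponding infimum of $E^{(c)}(V)$, with functionals continuous on $X$. Up to a factor $2$, $E^{(c)}(V)$ is the least worst-case error of recovery from the measurements in $V$.

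Section 2 states the results; the main ones are Theorems \ref{upper}, \ref{lower} and \ref{trade}. Section 3 contains the constructions and the lower estimate in sequence spaces. Section 4 derives the theorems from them.

\section{Main results}

Let $w_\beta(x)=(1+|x|^2)^{\beta/2}$, $\beta\in\R$. For $A\in\{B,F\}$, $s\in\R$ and $1\le p,q\le\infty$, with $p<\infty$ if $A=F$, the space $A^s_{p,q}(w_\beta)$ consists of all $f$ with $w_\beta f\in A^s_{p,q}(\R^d)$. We always use the equivalent wavelet norms of Proposition \ref{wav}. This choice matters only where uniformity in the parameters is asserted. We consider
\begin{equation}\label{emb}
X=A^{s_1}_{p_1,q_1}(w_{\beta_1})\hookrightarrow Y=A^{s_2}_{p_2,q_2}(w_{\beta_2}),
\end{equation}
where the two spaces may be of different types, and we assume throughout that
\[
\alpha=\beta_1-\beta_2>0,\qquad \delta=s_1-s_2-d\Big(\frac1{p_1}-\frac1{p_2}\Big)>0,\qquad \alpha\ne\delta .
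\]
Put $\mu=\min(\alpha,\delta)$. To treat both problems together, set
\begin{equation}\label{lead}
(s,p,q,\beta;p_0)=\begin{cases}(s_2,p_2,q_2,\beta_2;p_1)&\text{in the Kolmogorov problem},\\
(-s_1,p_1',q_1',-\beta_1;p_2')&\text{in the Gelfand problem}.\end{cases}
\end{equation}
The \emph{leading space} is $Y$ in the first problem and $X$ in the second. For $p>\max(p_0,2)$ let
\[
\theta=\min\Big(1,\frac{1/p_0-1/p}{1/2-1/p}\Big).
\]
In this notation the two theorems of \cite{ZF} read as follows. They are stated there for $\beta_2=0$, which is no restriction for a single embedding.

\begin{prop}[\cite{ZF}]\label{ZFthm}
The Kolmogorov numbers, respectively the Gelfand numbers, of \eqref{emb} are of order $n^{-\varkappa}$, where
\begin{enumerate}
\item[\rm(A)] $\varkappa=\frac\mu d-(\frac1p-\frac1{p_0})_+$ if $p\le\max(p_0,2)$ and this number is positive;
\item[\rm(B)] $\varkappa=\frac\mu d+\theta(\frac12-\frac1p)$ if $\max(p_0,2)<p<\infty$ and $\mu>\theta d/p$;
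\item[\rm(C)] $\varkappa=\frac{\mu p}{2d}$ if $\max(p_0,2)<p<\infty$ and $\mu<\theta d/p$.
\end{enumerate}
\end{prop}

Case (C) is the case of small smoothness. We define
\begin{equation}\label{sigr}
(\sigma,r)=\begin{cases}(\beta+d/p,\ p)&\text{if }\alpha<\delta,\\ (s,\ \max(q,2))&\text{if }\delta<\alpha,\end{cases}
\qquad \gamma=\frac12+\frac1r .
\end{equation}
An embedding in case (C) is called \emph{exceptional} if $\delta<\alpha$, $q=\infty$ and the leading space is an $F$-space.

\begin{theorem}\label{upper}
There are functions $g_1,g_2,\ldots\in\mathcal S(\R^d)$, depending only on $d$, such that the spaces $V_n=\operatorname{span}\{g_1,\dots,g_n\}$, $n\ge2$, satisfy the following in both problems.
\begin{enumerate}
\item[\rm(i)] In cases {\rm(A)} and {\rm(B)}, $E(V_n)\lesssim n^{-\varkappa}$.
\item[\rm(ii)] In case {\rm(C)}, $E(V_n)\lesssim(n^{-1}(\log n)^\gamma)^{\varkappa}$ if the embedding is not exceptional. If it is exceptional, this holds with $\gamma=1/2$ replaced by any larger number.
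\end{enumerate}
\end{theorem}

For the lower bound it suffices to let one parameter vary.

\begin{definition}\label{scale}
Fix one of the two problems and a compact interval $J\subset(2,\infty)$ of positive length. A \emph{scale} is a family of embeddings \eqref{emb} in case (C), indexed by their exponent $p\in J$ from \eqref{lead}, with the following properties.
\begin{enumerate}
\item[(a)] The types of both spaces are fixed, and $s_i,\beta_i,1/p_i,1/q_i$ $(i=1,2)$ are affine functions of $1/p$.
\item[(b)] If we write $\sigma=\sigma_0+\tau/p$, then either $\tau>0$, or $\tau=0$ and $r\equiv2$.
\end{enumerate}
The error of $V$ for the embedding with index $p$ is denoted by $E(V,p)$.
\end{definition}

The sign of $\alpha-\delta$ is constant on a scale by continuity, so (b) makes sense. Every embedding in case (C) is an interior point of a scale: vary $p$ and keep $s-d/p$ and the remaining parameters fixed. Then $\alpha$ and $\delta$ do not change, and $\tau=d$.

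\begin{theorem}\label{lower}
Fix a scale and arbitrary spaces $V_n$ with $\dim V_n\le n$.
\begin{enumerate}
\item[\rm(i)] For almost every $p\in J$,
\[
\limsup_{n\to\infty}\ E(V_n,p)\Big(\frac n{(\log n)^{\gamma(p)}}\Big)^{\varkappa(p)}>0 .
\]
\item[\rm(ii)] The set of $p\in J$ for which $E(V_n,p)=O(n^{-\varkappa(p)})$ is at most countable.
\end{enumerate}
\end{theorem}

\begin{re}
Consider the Kolmogorov problem for $H^{s_1}_2(w_\alpha)\hookrightarrow L_p$, or the Gelfand problem for $H^{s_1}_{p'}(w_\alpha)\hookrightarrow L_2$, where $H^s_p=F^s_{p,2}$. Here $\delta=s_1-d/2+d/p$. If $s_1\ge d/2$ and $2<p<d/\alpha$, the best order that is universal in $p$ is
\[
\big(n^{-1}(\log n)^{1/2+1/p}\big)^{\alpha p/(2d)} .
\]
If $0<s_1<d/2\le\alpha$ and $2<p<2d/(d-2s_1)$, it is $(n^{-1}\log n)^{\delta p/(2d)}$. In both cases every compact interval of such $p$ gives a scale.
\end{re}

Theorem \ref{lower} follows from a statement about each single $n$. Define the \emph{effective dimension} of $V$ by
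\[
m_V(p)=E(V,p)^{-1/\varkappa(p)} .
\]
Partition $J$, from left to right, into $h$ intervals $J_a$ of equal length, and each $J_a$ into $h$ intervals $J_{ab}$ of equal length. Let $p_a$ be the left endpoint of $J_a$ and $r_a=r(p_a)$. For $m:J\to[0,\infty]$ put
\[
\Phi_n(m)=\sum_{a=1}^h\Big\|\big(\sup\nolimits_{J_{ab}}m\big)_{b=1}^h\Big\|_{r_a/2}.
\]

\begin{theorem}\label{trade}
For every scale there are $c,C>0$ such that the following holds for all large $n$.
\begin{enumerate}
\item[\rm(i)] If $\dim V\le n$, then $\Phi_n(m_V)\le Cn$.
\item[\rm(ii)] Suppose the scale contains no exceptional embedding. If $\Phi_n(m)\le n$, then there is $V\subset\mathcal S(\R^d)$ with $\dim V\le n$ and $m_V\ge cm$ on $J$.
\end{enumerate}
\end{theorem}

This gives the price of universality for an arbitrary set of exponents.

\begin{cor}\label{sets}
Consider a scale without exceptional embeddings and a nonempty set $G\subset J$. Let $N_a$ be the number of $b$ for which $J_{ab}$ meets $G$. Then, for large $n$,
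\[
\inf_{\dim V\le n}\ \sup_{p\in G}E(V,p)^{1/\varkappa(p)}\sim\frac1n\sum_{a:\,N_a>0}N_a^{2/r_a}.
\]
If $r$ is constant and $G$ is an affine copy of the middle-third Cantor set, the right-hand side is of order $n^{-1}(\log n)^{\gamma\log2/\log3}$.
\end{cor}

Finally we compare with approximation numbers. They are of order $n^{-\mu/d}$ if $p_1=p_2$, and smaller than $n^{-\mu/d}$ by a power of $n$ if $1<p_1<2<p_2<\infty$; see \cite{Sk05,SV09}. A standard trace argument shows that linear methods can lose this entire power already for two embeddings.

\begin{prop}\label{linear}
Let $X\hookrightarrow Y$ and $\tilde X\hookrightarrow\tilde Y$ be embeddings \eqref{emb} with the same sign of $\alpha-\delta$. Suppose $\tilde p_1=\tilde p_2$ and $\tilde\mu<d$. If linear maps $A_n$ on $\mathcal S'(\R^d)$ of rank at most $n$ satisfy $\|{\rm id}-A_n:\tilde X\to\tilde Y\|\lesssim n^{-\tilde\mu/d}$, then $\|{\rm id}-A_n:X\to Y\|\gtrsim n^{-\mu/d}$.
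\end{prop}

\section{Sequence spaces and common subspaces}

\subsection{Discretization of function spaces}

Let $(\psi_\nu)\subset\mathcal S(\R^d)$ be the real orthonormal tensor product basis of Meyer wavelets. Here $\nu=(j,k,\iota)$ with $j\in\mathbb N_0$, $k\in\mathbb Z^d$ and $\iota\in\{0,1\}^d$; the value $\iota=0$ belongs to the scaling functions and occurs only for $j=0$. Let $\chi_\nu$ be the indicator of the cube $2^{-j}(k+[0,1)^d)$. Put $R_0=[-1,1)^d$ and $R_i=[-2^i,2^i)^d\setminus[-2^{i-1},2^{i-1})^d$ for $i\ge1$. The \emph{block} $I_{j,i}$ consists of all $\nu$ of level $j$ whose cube lies in $R_i$. Thus $|I_{j,i}|\sim2^{d(j+i)}$, and $w_\beta\sim2^{i\beta}$ on $R_i$.

For a set $I$ of indices, $P_I$ is the coordinate projection and $\C^I$ is its range. The unit vectors are $e_\nu$. For a block $I$ we write
\[
|x|_{p,I}=|I|^{-1/p}\|P_Ix\|_p ,
\]
which is nondecreasing in $p$.

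\begin{prop}\label{wav}
For all admissible $s,p,q,\beta$, the map $f\mapsto x$, $x_\nu=2^{jd/2}\langle f,\psi_\nu\rangle$, is an isomorphism of $B^s_{p,q}(w_\beta)$, respectively $F^s_{p,q}(w_\beta)$, onto the sequence space with the norm
\[
\Big(\sum_j2^{jq(s-d/p)}\Big(\sum_i2^{i\beta p}\|P_{I_{j,i}}x\|_p^p\Big)^{q/p}\Big)^{1/q},
\]
respectively
\[
\Big\|\Big(\sum_{j,i}\sum_{\nu\in I_{j,i}}|2^{js+i\beta}x_\nu|^q\chi_\nu\Big)^{1/q}\Big\|_{L_p(\R^d)},
\]
with the usual changes for infinite exponents.
\end{prop}

See \cite{HT05} for compactly supported wavelets, and \cite{RU11} for wavelets subject only to smoothness, decay and moment conditions. The Meyer wavelets satisfy these conditions to all orders.

From now on we identify distributions with their sequences. To a functional $g$ we assign $y_\nu=2^{jd/2}g(\psi_\nu)$. Then $g(x)=\sum_\nu2^{-jd}x_\nu y_\nu$ if $x$ is finitely supported, and for all $x$ if $g$ is a finite combination of wavelets. Define
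\[
\|y\|_{X^*}=\sup_{\|x\|_X\le1}\sum_\nu2^{-jd}|x_\nu y_\nu|,
\]
and likewise $Y^*$. Put $(Z_0,Z)=(X,Y)$ in the Kolmogorov problem and $(Z_0,Z)=(Y^*,X^*)$ in the Gelfand problem. All these norms are lattice norms, so coordinate projections are contractions.

\begin{lemma}\label{red}
\begin{enumerate}
\item[\rm(i)] For every $V$, every finite union $\Lambda$ of blocks and every $x\in\C^\Lambda$, we have $\dist_Z(x,P_\Lambda V)\le E(V)\|x\|_{Z_0}$.
\item[\rm(ii)] If $V\subset\C^\Lambda$ for such a set $\Lambda$, then $E(V)\le\sum_I\varepsilon_I(V)$, where the sum runs over all blocks and
\[
\varepsilon_I(V)=\sup\{\dist_Z(x,V):\ x\in\C^I,\ \|x\|_{Z_0}\le1\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In the Kolmogorov problem, apply $P_\Lambda$ for (i) and the triangle inequality for (ii). In the Gelfand problem, finite-dimensional duality gives
\begin{multline*}
\sup\{\|x\|_Y:\ x\in\C^\Lambda,\ \|x\|_X\le1,\ x\perp P_\Lambda V\}\\
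=\sup\{\dist_{X^*}(y,P_\Lambda V):\ y\in\C^\Lambda,\ \|y\|_{Y^*}\le1\}.
\end{multline*}
The left side is at most $E(V)$, which proves (i). If $V\subset\C^\Lambda$, the right side is at most $\sum_{I\subset\Lambda}\varepsilon_I(V)$. Moreover $x\perp V$ implies $P_\Lambda x\perp V$, and $\varepsilon_I(V)=\|P_I:X\to Y\|$ for $I\not\subset\Lambda$. This proves (ii).
\end{proof}

We arrange the blocks in \emph{rays} $(\Delta^l_t)_{t\ge l}$, $l\in\mathbb N_0$, by putting
\[
\Delta^l_t=I_{l,t-l}\ \text{ if }\alpha<\delta\ \text{ (rows)},\qquad
\Delta^l_t=I_{t-l,l}\ \text{ if }\delta<\alpha\ \text{ (columns)}.
\]
Then $|\Delta^l_t|\sim2^{dt}$ and $j\delta+i\alpha=\mu t+\eta l$, where $\eta=|\alpha-\delta|$. For $I=I_{j,i}=\Delta^l_t$ let
\[
\rho_I=\rho^l_t=2^{js+i(\beta+d/p)} .
\]
By \eqref{sigr}, $\rho^l_u=2^{(u-t)\sigma}\rho^l_t$.

\begin{lemma}\label{norms}
\begin{enumerate}
\item[\rm(i)] If $0\ne x\in\C^I$ and $I=\Delta^l_t$, then
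\[
\|x\|_Z\sim\rho_I|x|_{p,I},\qquad
\frac{\|x\|_Z}{\|x\|_{Z_0}}\sim2^{-\mu t-\eta l}\frac{\|x\|_p}{\|x\|_{p_0}} .
\]
\item[\rm(ii)] Let $2<p<\infty$ and let $x$ be finitely supported on the $l$-th ray. Then
\begin{equation}\label{raylow}
\|x\|_Z\gtrsim\big\|(\rho^l_t|x|_{2,\Delta^l_t})_t\big\|_r .
\end{equation}
Suppose also that $r>2$ and $K\ge p$, and that $K\ge q$ if $\delta<\alpha$ and the leading space is an $F$-space. Then
\begin{equation}\label{rayup}
\|x\|_Z\lesssim\big\|(\rho^l_t|x|_{K,\Delta^l_t})_t\big\|_r .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a norm from Proposition \ref{wav} with arbitrary parameters $(s,p,q,\beta)$. On a row it is equivalent to $\|(\rho_I|x|_{p,I})_I\|_p$. On a column we claim
\begin{equation}\label{col}
\|(\rho_I|x|_{p_*,I})_I\|_q\lesssim\|x\|\lesssim\|(\rho_I|x|_{p^*,I})_I\|_q ,
\end{equation}
where $p_*=p^*=p$ for $B$-spaces, and $p_*=\min(p,q)$, $p^*=\max(p,q)$ for $F$-spaces. Only the $F$-case needs a proof. Give $R_i$ the normalized Lebesgue measure and put $f_j=\sum_{\nu\in I_{j,i}}|x_\nu|\chi_\nu$. Then
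\[
\|x\|\sim2^{i(\beta+d/p)}\|(2^{js}f_j)_j\|_{L_p(R_i,\ell_q)},
\]
and the $L_{p_*}$- and $L_{p^*}$-norms of $f_j$ are equivalent to the corresponding block norms. Now \eqref{col} follows from H\"older's and Minkowski's inequalities.

On $I_{j,i}$ the pairing equals the average of $x_\nu y_\nu$ times a factor of order $2^{id}$. Hence the dual norm satisfies the same row and column estimates with the parameters $(-s,p',q',-\beta)$. In both problems, therefore, $Z$ satisfies them with the parameters \eqref{lead}. They give (i) and \eqref{rayup} directly. For \eqref{raylow} on a column, first replace $q$ by $r=\max(q,2)$. This does not increase the norm of $Z$ and makes $p_*\ge2$.
\end{proof}

In particular, for every $V$,
\begin{equation}\label{triv}
\varepsilon_{\Delta^l_t}(V)\lesssim2^{-\mu t-\eta l}\,2^{dt(1/p-1/p_0)_+}.
\end{equation}

\subsection{Upper estimates in sequence spaces}

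Fix an integer $K\ge2$ and let $\Lambda$ be the union of the blocks with $j+i\le KL$. Constants in this subsection may depend on $K$. We assume that $K$ is \emph{large for the embedding}. This means nothing in case (A). In cases (B) and (C) it means $K\ge\max(p,|\sigma|,\varkappa/\mu)$, and in case (C) also $K\ge q$ if $\delta<\alpha$ and the leading space is an $F$-space. Such a $K$ exists unless the embedding is exceptional. By \eqref{triv}, in cases (B) and (C),
\begin{equation}\label{tail}
\sum_{I\not\subset\Lambda}\varepsilon_I(V)\lesssim n^{-K\mu}\le n^{-\varkappa}.
\end{equation}

We use the theorem of Pajor and Tomczak-Jaegermann \cite{PT86} in its dual form: for every norm on $\R^N$ and a standard Gaussian vector $\xi$,
\[
d_k\big({\rm id}:\ell_2^N\to(\R^N,\|\cdot\|)\big)\le Ck^{-1/2}(\mathbb E\|\xi\|^2)^{1/2},\qquad k\ge1,
\]
with an absolute constant $C$.

\begin{lemma}\label{flat}
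For each real $m>0$ there is a subspace $U(m)\subset\C^\Lambda$ of dimension at most $m$ such that every $x\in\C^\Lambda$ has an approximant $y\in U(m)$ with
\[
\max_{I\subset\Lambda}|x-y|_{K,I}\lesssim m^{-1/2}\|x\|_2 .
\]
\end{lemma}

\begin{proof}
The variable $|\xi|_{K,I}^K$ is an average of $|I|$ independent copies of the $K$-th power of the modulus of a standard Gaussian variable. Its mean is at most $C_K$ and its variance is at most $C_K/|I|$. Therefore
\[
\mathbb E\max_I|\xi|_{K,I}^K\le C_K+\Big(C_K\sum_I|I|^{-1}\Big)^{1/2}\lesssim1 .
\]
Apply the theorem with $k=\lfloor m\rfloor+1$, and treat real and imaginary parts separately.
\end{proof}

We say that $V$ has \emph{strength} $m$ on a block $I$ if
\[
\dist_Z(x,V)\le\rho_I\,m^{-1/2}\|x\|_2\qquad\text{for all }x\in\C^I .
\]

\begin{lemma}\label{strength}
\begin{enumerate}
\item[\rm(i)] In cases {\rm(B)} and {\rm(C)}, $P_IU(m)$ has strength $\gtrsim m$ on the block $I\subset\Lambda$.
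\item[\rm(ii)] In case {\rm(C)} let $r>2$ and fix $l$. Let $D$ multiply each block $\Delta^l_u\subset\Lambda$ by a number $\lambda_u\ge0$, and all other blocks by $0$. If $\lambda_t>0$, then $DU(m)$ has strength
\[
\gtrsim m\,\frac{(2^{t\sigma}\lambda_t)^2}{\|(2^{u\sigma}\lambda_u)_u\|_r^2}\qquad\text{on }\Delta^l_t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be supported on the block in question, and take $y$ from Lemma \ref{flat}. For (i) use $x-P_Iy=P_I(x-y)$ and Lemma \ref{norms}(i). For (ii) use $x-\lambda_t^{-1}Dy=\lambda_t^{-1}D(x-y)$ and \eqref{rayup}.
\end{proof}

\begin{lemma}\label{sum}
Let $V\subset\C^\Lambda$.
\begin{enumerate}
\item[\rm(i)] In cases {\rm(B)} and {\rm(C)}, if $V$ has strength $\gtrsim m$ on $I=\Delta^l_t$, then
\[
\varepsilon_I(V)\lesssim2^{-\mu t-\eta l}\min(1,2^{dt/p}m^{-1/2})^\theta .
\]
\item[\rm(ii)] In case {\rm(C)} let $1\le m\le n$ and $t_*=\frac p{2d}\log_2m$. If $V$ has strength $\gtrsim m(l+1)^{-2}(1+|t-t_*|)^{-2}$ on every $\Delta^l_t\subset\Lambda$, then $E(V)\lesssim m^{-\varkappa}$.
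\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\zeta=2^{dt/p}m^{-1/2}$. By \eqref{triv} we may assume $\zeta<1$. By Lemma \ref{norms}(i), it suffices to split each $x\in\C^I$ with $\|x\|_{p_0}=1$ as $x'+x''$ with
\[
\|x'\|_p+\zeta\|x''\|_2\lesssim\zeta^\theta .
\]
If $p_0\le2$, take $x''=x$. Otherwise let $x''$ consist of the entries of modulus greater than $H$, where $H^{p_0(1/2-1/p)}=\zeta$. Then $\|x'\|_p\le H^{1-p_0/p}=\zeta^\theta$ and $\zeta\|x''\|_2\le\zeta H^{1-p_0/2}=\zeta^\theta$.

(ii) By (i), the blocks in $\Lambda$ contribute at most a constant times
\[
\sum_l2^{-\eta l}(l+1)\sum_t2^{-\mu t}\min\big(1,2^{(t-t_*)d/p}(1+|t-t_*|)\big)^\theta\lesssim2^{-\mu t_*}=m^{-\varkappa},
\]
since $0<\mu<\theta d/p$. Add \eqref{tail} and apply Lemma \ref{red}(ii).
\end{proof}

\begin{prop}\label{univ}
For $n\ge2$ there is a subspace $W^K_n\subset\C^\Lambda$, depending only on $d,K,n$, with $\dim W^K_n\le C_Kn$ and the following property. In both problems and for every embedding for which $K$ is large, $E(W^K_n)\lesssim n^{-\varkappa}$ in cases {\rm(A)} and {\rm(B)}, and $E(W^K_n)\lesssim(n^{-1}L^\gamma)^\varkappa$ in case {\rm(C)}.
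\end{prop}

\begin{proof}
\step1 Construction. For a block $I=I_{j,i}\subset\Lambda$ write $t=j+i$ and $k=\min(j,i)$. Let $W=W^K_n$ be the sum of the following spaces.
\begin{enumerate}
\item[(a)] The spaces $\C^I$ with $2^{dt}\le n(k+1)^{-2}$.
\item[(b)] The spaces $P_IU(m_I)$, $I\subset\Lambda$, where
\[
m_I=\frac n{(k+1)^2}\Big(\frac1{(1+|t-L/d|)^2}+\frac1L\Big).
\]
\item[(c)] For every row and every column with index $l\le KL$, and every integer $a$ with $|a|\le3Kh$, the space $DU\big(nh^{-1}(l+1)^{-2}\big)$. Here $D$ is the multiplier on that row or column given by
\[
\lambda_u=2^{-(u-ah)^2/h^2}.
\]
\end{enumerate}
Each pair $(k,t)$ belongs to at most two blocks, so each of the three families has total dimension $\lesssim n$. Note that $k\le l$ on $\Delta^l_t$ for both kinds of rays.

\step2 Cases (A) and (B). By (a), $\varepsilon_{\Delta^l_t}(W)=0$ unless $2^{dt}>n(l+1)^{-2}$. In case (A), \eqref{triv} and Lemma \ref{red}(ii) give
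\[
E(W)\lesssim\sum_l2^{-\eta l}\sum_{2^{dt}>n(l+1)^{-2}}2^{-\varkappa dt}\lesssim n^{-\varkappa}.
\]
In case (B), use (b), Lemma \ref{strength}(i), Lemma \ref{sum}(i) and \eqref{tail}:
\[
E(W)\lesssim n^{-\varkappa}+n^{-\theta/2}\sum_l2^{-\eta l}(l+1)\sum_{2^{dt}>n(l+1)^{-2}}2^{-(\mu-\theta d/p)t}\big(1+|t-L/d|\big).
\]
The inner sum is $\lesssim n^{-\mu/d+\theta/p}(l+1)^C$. Hence $E(W)\lesssim n^{-\varkappa}$.

\step3 Case (C). By Lemma \ref{sum}(ii), it suffices to show that $W$ has strength $\gtrsim nL^{-\gamma}(l+1)^{-2}$ on every $\Delta^l_t\subset\Lambda$. For $r=2$ this follows from (b). Let $r>2$. Multiplication by an exponential translates a Gaussian:
\[
2^{u\sigma}\lambda_u={\rm const}\cdot2^{-(u-u_a)^2/h^2},\qquad u_a=ah+\sigma h^2/2 .
\]
Since $t\le Kh^2$ and $|\sigma|\le K$, some integer $a$ with $|a|\le3Kh$ satisfies $|u_a-t|\le h$. For this $a$,
\[
\|(2^{u\sigma}\lambda_u)_u\|_r\lesssim h^{1/r}\,2^{t\sigma}\lambda_t .
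\]
By Lemma \ref{strength}(ii), the corresponding space in (c) has strength $\gtrsim nh^{-1-2/r}(l+1)^{-2}$. Finally, $h^{1+2/r}\sim L^\gamma$.
\end{proof}

On a scale, the quantities $\mu$, $\eta$ and $\theta d/p-\mu$ are bounded away from zero, and $\sigma$ and $1/r$ are Lipschitz functions of $p$. If no embedding of the scale is exceptional, one $K$ is large for all of them. The constants above are then uniform in $p\in J$.

\begin{prop}\label{presc}
Consider a scale without exceptional embeddings. If $n$ is large and $\Phi_n(m)\le n$, there is $V\subset\C^\Lambda$ with $\dim V\le n$ and $E(V,p)\lesssim m(p)^{-\varkappa(p)}$ for all $p\in J$.
\end{prop}

\begin{proof}
\step1 Preparations. Put
\[
m_{ab}=\max\big(\sup\nolimits_{J_{ab}}m,\ n/L\big),\qquad M_a=\|(m_{ab})_b\|_{r_a/2}.
\]
Then $n/L\le m_{ab}\le n$ and $\sum_aM_a\le n+h^2n/L\lesssim n$. Since $|J_{ab}|\lesssim1/L$, there are integers $t_{ab}$ with
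\[
t_{ab}=\frac p{2d}\log_2m_{ab}+O(1)\qquad\text{for all }p\in J_{ab}.
\]
In particular $t_{ab}=p_aL/(2d)+O(h)$. Define
\[
\zeta^a_t=\max\{m_{ab}(1+|t-t_{ab}|)^{-2}:\ 1\le b\le h,\ |t-t_{ab}|\le h\},
\]
with $\max\emptyset=0$. Bounding the maximum by the $\ell_{r_a/2}$-norm gives $\|\zeta^a\|_{r_a/2}\lesssim M_a$. The sequence $\zeta^a$ is supported in an interval of length $O(h)$, and $\sigma$ and $1/r$ vary by $O(1/h)$ on $J_a$. Hence
\begin{equation}\label{zeta}
\|\zeta^a\|_{r(p)/2}\lesssim M_a\qquad(p\in J_a),
\end{equation}
and for each $p\in J_a$ the factor $2^{t(\sigma(p)-\sigma(p_a))}$ varies by a bounded ratio on the support of $\zeta^a$.

\step2 Construction. Let $\epsilon>0$ be a small constant. If $r>2$ throughout $J_a$, take on each ray $l\le KL$ the space $DU(\epsilon M_a(l+1)^{-2})$ with
\[
\lambda_t=2^{-t\sigma(p_a)}(\zeta^a_t)^{1/2}.
\]
Otherwise $\sum_t\zeta^a_t\lesssim M_a$ by \eqref{zeta}, and we take the spaces $P_IU(\epsilon\zeta^a_t(l+1)^{-2})$ for $I=\Delta^l_t\subset\Lambda$ with $\zeta^a_t>0$. In either case Lemma \ref{strength} gives strength $\gtrsim\epsilon\zeta^a_t(l+1)^{-2}$ on $\Delta^l_t$, for every $p\in J_a$.

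Let $V$ be the sum of these spaces over all $a$ and of the spaces $P_IU(\epsilon nL^{-1}(l+1)^{-2})$, $I=\Delta^l_t\subset\Lambda$. Then $\dim V\le C\epsilon n$, and we fix $\epsilon=1/C$.

\step3 The error. For $p\in J_{ab}$, the strength of $V$ on $\Delta^l_t\subset\Lambda$ is
\[
\gtrsim m_{ab}(l+1)^{-2}(1+|t-t_{ab}|)^{-2}.
\]
This follows from the definition of $\zeta^a$ if $|t-t_{ab}|\le h$, and from $n/L\ge m_{ab}h^{-2}$ otherwise. Now apply Lemma \ref{sum}(ii).
\end{proof}

\subsection{The lower estimate in sequence spaces}

\begin{prop}\label{kraft}
On any scale, if $n$ is large and $\dim V\le n$, then $\Phi_n(m_V)\lesssim n$.
\end{prop}

\begin{proof}
\step1 Preparations. Put $m=\min(m_V,nL)$. It suffices to prove $\Phi_n(m)\lesssim n$, because then $\sup m<nL$ for large $n$, and so $m=m_V$.

For each pair $z=(a,b)$ write $a(z)=a$, and choose $p_z\in J_{ab}$ with $m_z:=m(p_z)\ge\frac12\sup_{J_{ab}}m$. Let $\Gamma$ be the set of $z$ with $m_z\ge n/L$. The other pairs contribute $O(h^2n/L)=O(n)$ to $\Phi_n(m)$. By duality there are numbers $\omega_z\ge0$, $z\in\Gamma$, such that
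\begin{equation}\label{omega}
\|(\omega_z)_{a(z)=a}\|_{(r_a/2)'}\le1\ \text{ for all }a,\qquad
\Phi_n(m)\lesssim n+\sum_{z\in\Gamma}\omega_zm_z .
\end{equation}
With a large integer constant $c_0$, put
\[
t_z=\Big\lfloor\frac{p_z}{2d}\log_2m_z\Big\rfloor-c_0\qquad(z\in\Gamma).
\]
Since $n/L\le m_z\le nL$,
\begin{equation}\label{tz}
t_z=\frac{p_zL}{2d}+O(\log L),\qquad m_z\sim2^{2dt_z/p_z}.
\end{equation}
We use only the blocks $\Delta_t=\Delta^0_t$ with $t\in T=\{t_z:z\in\Gamma\}$. Let $\Lambda$ now be their union, and abbreviate $|v|_t=|v|_{2,\Delta_t}$.

\step2 Approximants of unit vectors. Fix $z\in\Gamma$ and $\nu\in\Delta_{t_z}$, and consider the embedding with index $p_z$. By the choice of $t_z$,
\[
E(V,p_z)\le m_z^{-\varkappa}\le2^{-\mu c_0}2^{-\mu t_z}.
\]
Also $\|e_\nu\|_{Z_0}\sim2^{\mu t_z}\|e_\nu\|_Z$ by Lemma \ref{norms}(i). If $c_0$ is large enough, Lemma \ref{red}(i) gives $v\in P_\Lambda V$ with $\|e_\nu-v\|_Z\le\frac12\|e_\nu\|_Z$. Then $|v_\nu|\ge\frac12$, and
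\[
\|v\|_Z\le\tfrac32\|e_\nu\|_Z\sim\rho^0_{t_z}2^{-dt_z/p_z}\sim\rho^0_{t_z}m_z^{-1/2}.
\]
By \eqref{raylow}, the numbers $B_u=2^{2(u-t_z)\sigma(p_z)}|v|_u^2$, $u\in T$, satisfy
\begin{equation}\label{B}
\|B\|_{r(p_z)/2}\lesssim1/m_z .
\end{equation}

\step3 A concave weight. The bounds \eqref{B} involve different exponential weights for different $z$. To compare them, put
\[
\phi(t)=\sigma_0t+\frac{\tau L}{2d}\ln t .
\]
By \eqref{tz}, $\phi'(t_z)=\sigma(p_z)+O(\tau L^{-1}\log L)$, and $\phi''\le-c\tau/L$ on the convex hull of $T$. For $y,z\in\Gamma$, Taylor's formula gives
\[
\phi(t_y)-\phi(t_z)-(t_y-t_z)\sigma(p_z)\le\frac\tau L\big(C|t_y-t_z|\log L-c(t_y-t_z)^2\big).
\]
Again by \eqref{tz}, $|t_y-t_z|\ge ch|a(y)-a(z)|-Ch$. Since $h^2\sim L$ and $(\log L)^2\lesssim L$, we obtain, with new constants,
\begin{equation}\label{conc}
\phi(t_y)-\phi(t_z)-(t_y-t_z)\sigma(p_z)\le C-c\tau\,(a(y)-a(z))^2 .
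\end{equation}

\step4 One Hilbert norm for all embeddings. For $u\in T$ let $\Omega_u=\max\{\omega_y:t_y=u\}$, and choose $y(u)$ with $t_{y(u)}=u$ attaining this maximum. The map $u\mapsto y(u)$ is injective. Put $T_a=\{u\in T:a(y(u))=a\}$ and
\[
\|v\|_H^2=\sum_{u\in T}\Omega_u2^{2\phi(u)}|v|_u^2 .
\]
We claim that the vector $v$ from Step 2 satisfies
\begin{equation}\label{H}
\|v\|_H^2\lesssim2^{2\phi(t_z)}/m_z .
\end{equation}
By \eqref{conc},
\[
2^{-2\phi(t_z)}\|v\|_H^2\lesssim\sum_a2^{-2c\tau(a-a(z))^2}\sum_{u\in T_a}\Omega_uB_u .
\]
If $\tau=0$ and $r\equiv2$, then $\Omega_u\le1$, and \eqref{H} follows from \eqref{B}.

Let $\tau>0$. We have $|T_a|\le h$ and $|1/r_a-1/r(p_z)|\lesssim(1+|a-a(z)|)/h$. Hence \eqref{omega}, H\"older's inequality and \eqref{B} give
\[
\sum_{u\in T_a}\Omega_uB_u\le\|(B_u)_{u\in T_a}\|_{r_a/2}
\le h^{2|1/r_a-1/r(p_z)|}\|B\|_{r(p_z)/2}\lesssim\frac{2^{C|a-a(z)|}}{m_z}.
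\]
The sum over $a$ converges, and \eqref{H} follows.

\step5 Counting dimensions. Restrict $V$ to the blocks with $\Omega_u>0$, on which $\|\cdot\|_H$ is a Hilbert norm. Let $f^1,\dots,f^{n'}$, $n'\le n$, be an orthonormal basis of this restriction. Suppose $\Omega_t>0$, $t_z=t$ and $\nu\in\Delta_t$. Expand the restriction of $v$ in this basis. By the Cauchy--Schwarz inequality and \eqref{H},
\[
\tfrac14\le|v_\nu|^2\le\|v\|_H^2\sum_k|f^k_\nu|^2\lesssim\frac{2^{2\phi(t)}}{m_z}\sum_k|f^k_\nu|^2 .
\]
Averaging over $\nu\in\Delta_t$ gives $m_z\lesssim2^{2\phi(t)}\sum_k|f^k|_t^2$. Multiply by $\Omega_t$ and sum over $t$:
\begin{equation}\label{trace}
\sum_{t\in T}\Omega_t\max_{z:\,t_z=t}m_z\lesssim\sum_k\|f^k\|_H^2\le n .
\end{equation}

It remains to account for pairs with the same level. Suppose $t_y=t_z=t$, and the interval containing $p_y$ lies $k$ places to the right of the one containing $p_z$. Then $1/p_z-1/p_y\ge c(k-1)/h^2$. Since $t\sim h^2$, \eqref{tz} gives $m_y\lesssim2^{-ck}m_z$. Therefore
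\[
\sum_{z:\,t_z=t}m_z\lesssim\max_{z:\,t_z=t}m_z ,
\]
and \eqref{trace} yields $\sum_{z\in\Gamma}\omega_zm_z\lesssim n$. By \eqref{omega}, the proof is complete.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{upper}}

We may assume $C_K\ge1$ in Proposition \ref{univ}. For $N\in\mathbb N$ put
\[
W_N=\sum_{K\ge2}W^K_{N_K},\qquad N_K=\lfloor2^{-K}N/C_K\rfloor,
\]
omitting the terms with $N_K<2$. Then $\dim W_N\le N$, and $W_N$ consists of finite combinations of wavelets. Given a non-exceptional embedding, fix $K$ large for it. Since $N_K\sim N$ for large $N$, and enlarging a subspace does not increase its error, $W_N$ satisfies the asserted estimates.

Let $g_1,g_2,\ldots$ be a list of bases of $W_2,W_4,W_8,\ldots$ in this order. For $n\ge4$ the space $V_n$ contains some $W_N$ with $n/4<N\le n/2$, so it satisfies the same estimates. Small $n$ affect only the constants.

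For an exceptional embedding, replace $q=\infty$ by a large finite $q$. This does not decrease the error or change $\varkappa$, and it gives $\gamma=1/2+1/q$. \qed

\subsection{Proofs of Theorem \ref{trade}, Theorem \ref{lower} and Corollary \ref{sets}}

Parts (i) and (ii) of Theorem \ref{trade} are Propositions \ref{kraft} and \ref{presc}, because $\varkappa$ is bounded away from zero on $J$.

To prove Theorem \ref{lower}(i), let $\bar m_n$ be the step function equal to $m_{ab}=\sup_{J_{ab}}m_{V_n}$ on $J_{ab}$. On $J_a$ we have $L^{\gamma(p)}\sim h^{1+2/r_a}$. By H\"older's inequality and Theorem \ref{trade}(i),
\[
\int_J\bar m_n(p)L^{\gamma(p)}\,dp\lesssim\sum_ah^{2/r_a-1}\sum_bm_{ab}\le\Phi_n(m_{V_n})\lesssim n .
\]
Fatou's lemma shows that $\liminf_nn^{-1}m_{V_n}(p)L^{\gamma(p)}<\infty$ for almost every $p$. This is the assertion.

The set in Theorem \ref{lower}(ii) is the union of the sets
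\[
G_k=\{p\in J:\ m_{V_n}(p)\ge n/k\text{ for all }n\ge k\},\qquad k\in\mathbb N .
\]
If $G_k$ contains $N$ points, then for large $n$ they lie in different intervals $J_a$. Thus $Nn/k\le\Phi_n(m_{V_n})\le Cn$, and $G_k$ is finite.

The sum in Corollary \ref{sets} equals $\Phi_n(\mathbf 1_G)$. Its lower bound follows from
\[
\Phi_n(\mathbf 1_G)\inf_Gm_V\le\Phi_n(m_V)\le Cn,
\]
and its upper bound from Theorem \ref{trade}(ii) with $m=n\mathbf 1_G/\Phi_n(\mathbf 1_G)$. For the Cantor set put $\varrho=\log2/\log3$. Then $N_a\lesssim h^\varrho$, only $O(h^\varrho)$ of the $N_a$ are nonzero, and $\sum_aN_a\sim h^{2\varrho}$. Hence $\Phi_n(\mathbf 1_G)\sim h^{\varrho(1+2/r)}\sim L^{\varrho\gamma}$. \qed

\subsection{Proof of Proposition \ref{linear}}

Let $M\ge4$ be a constant. Choose a block $I=\Delta^0_t$ with $Mn\le N=|I|\le CMn$; it is the same block for both embeddings. Let $S$ be the matrix of $P_IA_n$ on $\C^I$.

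Suppose $\|{\rm id}-A_n:X\to Y\|\le cN^{-\mu/d}$ with $c$ small. Testing on unit vectors and using Lemma \ref{norms}(i), we find $|1-S_{\nu\nu}|\le\frac12$ for all $\nu\in I$. So $|\operatorname{tr}S|\ge N/2$. As $S$ has rank at most $n$, it has an eigenvalue of modulus at least $M/2$. Testing on an eigenvector and using $\tilde p_1=\tilde p_2$ gives
\[
\|{\rm id}-A_n:\tilde X\to\tilde Y\|\gtrsim(M/2-1)N^{-\tilde\mu/d}\gtrsim M^{1-\tilde\mu/d}\,n^{-\tilde\mu/d},
\]
with constants independent of $M$. For large $M$ this contradicts the hypothesis. Hence $\|{\rm id}-A_n:X\to Y\|\gtrsim(Mn)^{-\mu/d}$. \qed

\begin{re}
The form of Theorem \ref{lower} cannot be strengthened in the obvious ways. Any countable family of embeddings is served without loss: add optimal spaces of dimensions $\lfloor2^{-k}n\rfloor$, $k\ge1$. The upper limit cannot be replaced by the lower limit: on a scale without exceptional embeddings, apply Theorem \ref{trade}(ii) to $m=n\mathbf 1_{J_{ab}}$, and let $(a,b)$ run through all pairs while $n$ runs through the values with a given $h$.

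Condition (b) of Definition \ref{scale} cannot be dropped either. If $\delta<\alpha$, and $s$ and $q\in(2,\infty)$ are fixed, the single multiplier $\lambda_t=2^{-ts}$ on each ray reduces the exponent $\gamma$ to $2/q$, by Lemmas \ref{strength} and \ref{sum}.

For exceptional embeddings our two bounds differ by a factor $(\log n)^{o(1)}$, and we have not determined the exact order.
\end{re}

\end{document}
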